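\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newtheorem{lemB}{Lemma}
\renewcommand{\thelemB}{B.\arabic{lemB}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_0}
\newcommand{\PP}{\mathbb{P}_0}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\xrightarrow{\mathcal{D}_0}}
\newcommand{\cP}{\xrightarrow{\mathbb{P}_0}}

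\title{Prediction-based estimation for diffusion models with any number of lags under sharp sampling conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the high-frequency asymptotics of prediction-based estimators with any fixed number of lags and predictor functions. A stationary diffusion is observed at the times $i\Delta_n$, $0\le i\le n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. For one lag, J{\o}rgensen and S{\o}rensen (2021) proved asymptotic normality when $n\Delta_n^3\to0$. We show that no rate condition is needed. For $q\ge2$ lags and $q+1$ regularly identified parameters, a condition in the opposite direction appears: the estimating equation has a consistent solution if and only if $n\Delta_n^{2q-2}\to\infty$. The estimator is then asymptotically normal, with $q$ different rates of convergence. Both results follow from a theorem for several predictor functions and general weights. We find the optimal weights, prove a matching lower bound for the rate, and estimate the asymptotic variance from the data. The diffusion may be multivariate, non-reversible and polynomially mixing.

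\medskip\noindent
\textbf{Keywords:} \textit{Diffusion process, high-frequency data, multiple rates of convergence, optimal estimating function, potential operator, prediction-based estimating function.}
\end{abstract}

\section{Introduction}

The likelihood function of a discretely observed diffusion is rarely explicit, and when only a function of the state is recorded, conditional moments are usually unavailable too. Prediction-based estimating functions require only unconditional moments. Since data are often sampled densely, it is important to know for which sampling frequencies they give reliable estimators.

We consider a stationary solution of
\begin{equation}\label{eq:X}
dX_t=a(X_t;\theta)\,dt+b(X_t;\theta)\,dB_t,\qquad \theta\in\Theta\subseteq\R^d,
\end{equation}
with values in an open subset $S$ of a Euclidean space and with invariant distribution $\mu_\theta$. Here $B$ is a standard Brownian motion of any dimension. The process is sampled at the times $i\Delta_n$, $0\le i\le n$, and throughout the paper
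\begin{equation}\label{eq:HF}
n\to\infty,\qquad \Delta_n\to0,\qquad T_n:=n\Delta_n\to\infty .
\end{equation}

The estimating functions of \citet{S00,S11} compare an observation $f(X_{i\Delta_n})$ with its best linear predictor given the $q$ preceding ones. Their theory under \eqref{eq:HF} is due to \citet{JS}, henceforth JS, who treated scalar $\rho$-mixing diffusions, one function $f$, and $q\le1$. Their main result, Theorem~4.5, gives a consistent estimator for $q=1$ and shows that it is asymptotically normal if $n\Delta_n^3\to0$. An extension to several functions and lags is outlined in their Section~4.3, without a limit theorem. We know of no later result that removes the rate condition or covers $q\ge2$.

We improve the theorem of JS in three ways. First, it holds under \eqref{eq:HF} alone, for a larger class of diffusions, and without smoothness assumptions on solutions of the Poisson equation (Theorem~\ref{thm:one}). Second, we settle the case of $q\ge2$ lags, where the behaviour is different. Suitable coordinates of a $(q+1)$-dimensional parameter are estimated at the rates
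\[
\sqrt{n\Delta_n},\quad \sqrt{n\Delta_n},\quad \sqrt n\,\Delta_n,\quad \sqrt n\,\Delta_n^2,\quad\dots,\quad \sqrt n\,\Delta_n^{q-1},
\]
and a consistent solution exists if and only if the last rate tends to infinity (Theorem~\ref{thm:q}). For $q\ge3$, the condition $n\Delta_n^3\to0$ therefore rules out consistency. Third, we treat several predictor functions and over-identified parameters (Theorem~\ref{thm:gen}), and show that the slow rates cannot be avoided by any fixed choice of weights (Theorem~\ref{thm:lower}).

Rate conditions in this area usually serve to control a bias. They can be weakened by higher-order expansions \citep{K97}, and they are not needed for exact martingale estimating functions \citep{S24}. Prediction-based estimating functions are in general not martingales, but they have mean exactly zero, and we show that this suffices. For $q=0$, the case of \citet{K00}, the removal of the rate condition is essentially known: for Markov processes with a normal generator it follows from the Riemann sum bound in Theorem~2.2 of \citet{AC}. \citet{Jac} and \citet{AM} studied fixed-$\Delta$ asymptotic variances for small $\Delta$, and \citet{Fa} obtained high-frequency limit theorems for sample autocovariances of continuous-time ARMA processes.

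Several of our tools come from earlier work. The martingale approximation through the potential is classical \citep{Bh} and is also used by JS. The limit of the products of lagged increments is the ergodic counterpart of the fixed-horizon limit of realized autocovariances in \citet{BHLS}. The separation of fast and slow directions of a parameter is familiar from minimum distance estimation with several rates \citep{AR}. Here it is done by a non-linear change of coordinates depending on $n$, so that the slowest rate need only diverge.

Section~\ref{sec:prelim} introduces the estimating functions and the assumptions. Section~\ref{sec:limit} contains a central limit theorem that is free of rate conditions. The results on estimators are in Section~\ref{sec:asymp}, and Section~\ref{sec:avar} deals with estimation of their variance. Proofs are collected in Appendix~A, and the expansions they use in Appendix~B.

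\section{Preliminaries}\label{sec:prelim}

This section rewrites the estimating functions in a basis suited to high-frequency data and states our conditions.

\subsection{Notation}

\begin{enumerate}
\item The true parameter is $\theta_0$, and $\PP$, $\E$ and $\mu_0$ refer to this value. Convergence in law under $\PP$ is written $\cD$. We put $t_i=i\Delta_n$ and often abbreviate $\Delta_n$ to $\Delta$.
\item We write $\mu_\theta(g)=\int g\,d\mu_\theta$. The norm of $L^r(\PP)$ or $L^r(\mu_0)$ is $\|\cdot\|_r$, the Euclidean norm is $|\cdot|$, and $\partial$ denotes a Jacobian matrix. Constants $C$ do not depend on $n$ or $i$.
\item The rates of convergence are
\[
r_{n,1}=\sqrt{n\Delta_n},\qquad r_{n,l}=\sqrt n\,\Delta_n^{l-1}\quad(l\ge2).
\]
They satisfy $r_{n,l+1}/r_{n,l}\to0$.
\end{enumerate}

\subsection{Prediction-based estimating functions}

Fix functions $f_1,\dots,f_N:S\to\R$ and numbers of lags $q_1,\dots,q_N\ge0$. Put $q=\max(1,q_1,\dots,q_N)$ and $\bar d=\sum_j(q_j+1)$. Vectors in $\R^{\bar d}$ are indexed by the pairs $(j,k)$ with $0\le k\le q_j$. We call $\max(k,1)$ the \emph{level} of $(j,k)$. Let $\bar d_l$ be the number of indices of level at most $l$, and let $R_n$ be the diagonal matrix with entry $r_{n,l}$ at each index of level $l$. The subscript $j$ is dropped when one function is considered at a time.

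Let $Y_i=f(X_{t_i})$ and $D_i=Y_i-Y_{i-1}$. The predictor space $\operatorname{span}\{1,Y_{i-1},\dots,Y_{i-q_j}\}$ is also spanned by the $q_j+1$ entries of
\[
z_{i-1}=\bigl(1,\;Y_{i-1},\;\Delta^{-1/2}D_{i-1},\;\dots,\;\Delta^{-1/2}D_{i-q_j+1}\bigr)^\top .
\]
Let $\breve\pi_{i-1}(\theta)$ be the orthogonal projection of $Y_i$ on this space in $L^2(\mathbb P_\theta)$. We set $e_i(\theta)=Y_i-\breve\pi_{i-1}(\theta)$ if $q_j\ge1$, and $e_i(\theta)=\Delta[Y_i-\mu_\theta(f)]$ if $q_j=0$. Stack the $N$ vectors $z_{i-1}e_i(\theta)$ into $\varphi_i(\theta)\in\R^{\bar d}$. We study
\begin{equation}\label{eq:G}
G_n(\theta)=A_n(\theta)H_n(\theta),\qquad H_n(\theta)=\frac1{\sqrt{T_n}}\sum_{i=q}^n\varphi_i(\theta),
\end{equation}
where $A_n(\theta)$ is a $d\times\bar d$ weight matrix. Changes of basis and scale can be absorbed in $A_n$, so this is the whole class considered by JS. The normal equations state that
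\begin{equation}\label{eq:unb}
\mathbb E_\theta\,\varphi_i(\theta)=0 .
\end{equation}
As in JS, $\hat\theta_n$ is a \emph{$G_n$-estimator} if $\PP(G_n(\hat\theta_n)=0)\to1$.

Let $m_j(\theta)$, $v_j(\theta)$ and $\varrho_j(t;\theta)$ be the mean, the variance and the autocorrelation function of $f_j(X)$ under $\mathbb P_\theta$. Define $\Psi_n:\Theta\to\R^{\bar d}$ by
\begin{equation}\label{eq:Psi}
\Psi_n(\theta)_{j0}=m_j(\theta),\qquad
\Psi_n(\theta)_{jk}=\Delta_n^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\varrho_j(l\Delta_n;\theta)\quad(k\ge1).
\end{equation}
These difference quotients are the coordinates in which the rates separate.

\subsection{Probabilistic notions}

Let $(P_t)$ be the transition semigroup under $\PP$. With $a$ and $b$ evaluated at $\theta_0$, put
\[
\LL f=\partial f\,a+\tfrac12\operatorname{tr}(bb^\top\partial^2f),\qquad \sigma_j=\partial f_j\,b ,
\]
so that $\sigma_j$ is a row vector. For $2\le p<\infty$ we measure dependence by
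\[
c_p(t)=\sup\{\|P_tg\|_2:\ \mu_0(g)=0,\ \|g\|_p\le1\}.
\]
This function is non-increasing and bounded by one. The coefficient $c_2$ is the $\rho$-mixing coefficient. It is submultiplicative, so it is integrable as soon as it tends to zero. For $p>2$, Davydov's inequality gives $c_p(t)\le C\alpha(t)^{1/2-1/p}$, where $\alpha$ is the strong mixing coefficient; see \citet{Do}. Thus sufficiently fast polynomial mixing also makes $c_p$ integrable.

If $c_p$ is integrable and $g,h\in L^p(\mu_0)$ have mean zero, we can define the \emph{potential} and the \emph{long-run covariance} by
\[
Ug=\int_0^\infty P_tg\,dt\in L^2(\mu_0),\qquad \CC(g,h)=\mu_0(g\,Uh+h\,Ug).
\]

\subsection{Assumptions}

The following two conditions are in force throughout.

\begin{cond}\label{cond:X}
For each $\theta$, the process $X$ is stationary under $\mathbb P_\theta$ and $0<v_j(\theta)<\infty$. Under $\PP$, it is a weak solution of \eqref{eq:X} and a time-homogeneous Markov process with respect to the filtration $(\F_t)$ of the solution. Moreover, for some $p\in[2,\infty)$,
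\begin{itemize}
\item $\int_0^\infty c_p(t)\,dt<\infty$;
\item $f_j\in C^2(S)$ and $f_j,\LL f_j,|\sigma_j|\in L^{2p}(\mu_0)$ for all $j$.
\end{itemize}
\end{cond}

\begin{cond}\label{cond:T}
The set $\Theta$ is open. The maps $\Psi_n$ are $C^1$ and converge, together with their first derivatives, uniformly on compact sets to a map $\Psi$. Writing $K_{jk}(\theta)=\Psi(\theta)_{jk}$ for $k\ge1$, we have $K_{j1}(\theta)<0$ whenever $q_j\ge1$.
\end{cond}

We put $J=\partial\Psi(\theta_0)$. When $m_j$, $v_j$ and $K_{jk}$ appear without an argument, they are evaluated at $\theta_0$. By Lemma~\ref{lem:mom}, $K_{j1}=-\mu_0(|\sigma_j|^2)/(2v_j)$, so the sign condition says that $f_j(X)$ has a martingale part.

The convergence in Condition~\ref{cond:T} holds if $m_j$ is $C^1$ and the derivatives $\partial_t^k\varrho_j$ and $\partial_\theta\partial_t^k\varrho_j$, $k\le q_j$, are continuous on $[0,\infty)\times\Theta$. Indeed, $\Psi_n(\theta)_{jk}$ is then a weighted average of $\partial_t^k\varrho_j(t;\theta)$ over $0\le t\le k\Delta_n$, and $K_{jk}(\theta)=\partial_t^k\varrho_j(0;\theta)$.

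\section{Limit theory for discretized diffusions}\label{sec:limit}

We begin with a variance bound for functionals of short pieces of the path.

\begin{lem}\label{lem:var}
Let $h>0$ and $w\in\mathbb N$, and let $\zeta_i$ be a function of the path of $X$ on $[(i-1)h,(i-1+w)h]$. Then
\[
\operatorname{Var}_0\Bigl(\sum_{i=1}^L\zeta_i\Bigr)\le CL\,(w+h^{-1})\max_{i\le L}\|\zeta_i\|_p^2,
\]
where $C$ depends only on $\int c_p$. If $h$, $L$ and the $\zeta_i$ depend on $n$, $w$ is fixed, $\min(L,Lh)\to\infty$, and the array $(\zeta_i)$ is uniformly integrable, then $L^{-1}\sum_{i\le L}(\zeta_i-\E\zeta_i)\cP0$.
\end{lem}

To describe the limit of $H_n(\theta_0)$, put $g_{j0}=f_j-m_j$ if $q_j=0$, and
\[
g_{j0}=K_{j1}(m_j-f_j),\qquad g_{j1}=f_jg_{j0}-\tfrac12|\sigma_j|^2\qquad\text{if }q_j\ge1 .
\]
These functions lie in $L^p(\mu_0)$ and have mean zero. Define the $\bar d\times\bar d$ matrix $\V$ by
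\[
\V_{jk,j'k'}=
\begin{cases}
\CC(g_{jk},g_{j'k'})&\text{if }k,k'\le1,\\
\mu_0\bigl((\sigma_j\sigma_{j'}^\top)^2\bigr)&\text{if }k=k'\ge2,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{prop}\label{prop:CLT}
Let $n'=n'(n)$ be integers with $n'\Delta_n\to\infty$, and let
\[
V_n=(n'\Delta_n)^{-1/2}\sum_{i=q}^{q+n'-1}\varphi_i(\theta_0).
\]
Then $V_n\cD\N(0,\V)$ and $\E V_nV_n^\top\to\V$. In particular, $H_n(\theta_0)\cD\N(0,\V)$.
\end{prop}

JS bound the remainder terms in absolute value, which gives an error of order $(n\Delta_n^3)^{1/2}$. We use \eqref{eq:unb} to arrange that every remainder has mean exactly zero. Only its variance then matters, and Lemma~\ref{lem:var} controls it.

\begin{rem}\label{rem:V}
If $N=1$ and $X$ is a scalar diffusion satisfying Condition~2.2 of JS, then $\V$ is non-singular. Such a process is reversible, $b$ is continuous and positive, and $\mu_0$ has full support. Reversibility gives $\CC(g,g)=2\int_0^\infty\|P_{t/2}g\|_2^2\,dt>0$ for $g\ne0$. Since $g_0\ne0$ and $\mu_0(|\sigma|^4)>0$, it remains to exclude $g_1=cg_0$, that is, $(bf')^2=-2K_1(f-m)(f-c)$. As $m$ is interior to the range of $f$, non-negativity forces $c=m$. Gronwall's lemma, started at a point where $f=m$, then gives $f\equiv m$, which contradicts $v>0$.
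\end{rem}

\section{Asymptotic theory}\label{sec:asymp}

The results of this section rest on an exact linearization of $H_n$ in the coordinates $\Psi_n$. Let $\Pi_j$ be the lower triangular Pascal matrix with entries $\binom{k-2}{l-2}$, $2\le k,l\le q_j$. Let $W$ be the block diagonal matrix whose $j$th block is $1$ if $q_j=0$, and otherwise
\begin{equation}\label{eq:W}
\diag\left(\begin{pmatrix}-K_{j1}&0\\-K_{j1}m_j&v_j\end{pmatrix},\ -v_j\Pi_j\right).
\end{equation}
The second part is absent when $q_j=1$.

\begin{lem}\label{lem:lin}
Let $\mathcal M\subseteq\Theta$ be compact. For large $n$ there are random matrices $W_n(\theta,\theta')$, continuous on $\mathcal M^2$, such that
\[
H_n(\theta)-H_n(\theta')=-W_n(\theta,\theta')\,R_n\,[\Psi_n(\theta)-\Psi_n(\theta')].
\]
They converge in probability, uniformly on $\mathcal M^2$, to a non-random, continuous and invertible matrix $W(\theta,\theta')$, and $W(\theta_0,\theta_0)=W$.
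\end{lem}

\subsection{1-lag predictor spaces}

For $N=1$, let $\Sigma_1$ be the $2\times2$ matrix with entries $\CC(h_k,h_l)$, where
\[
h_0=f-m,\qquad h_1=-v^{-1}\bigl[K_1(f-m)^2+\tfrac12|\sigma|^2\bigr].
\]

\begin{thm}\label{thm:one}
Let $N=1$, $q_1=1$, $d=2$ and $G_n=H_n$, and suppose that $J$ is non-singular. Then the following hold for every sampling scheme satisfying \eqref{eq:HF}.
\begin{itemize}
\item A consistent sequence of $G_n$-estimators exists. If $\Psi(\theta)\ne\Psi(\theta_0)$ for all $\theta\neq\theta_0$, then in any given compact subset of $\Theta$ the function $G_n$ has no other zero, with probability tending to one.
\item Every consistent sequence of $G_n$-estimators satisfies
\[
\sqrt{n\Delta_n}\,(\hat\theta_n-\theta_0)\cD\N\bigl(0,J^{-1}\Sigma_1(J^{-1})^\top\bigr).
\]
\end{itemize}
\end{thm}

\begin{rem}
For open $\Theta$, the hypotheses of Theorem~4.5 of JS imply those above. Their Conditions~2.2 and~4.3 give Condition~\ref{cond:X} with $p=2$, and their (21) and (23) give Condition~\ref{cond:T} with $K_1=K_f$. Their matrix $W(\theta_0)$ is our $-WJ$, and their function $\gamma(\theta_0;\theta)$ vanishes exactly when $\Psi(\theta)=\Psi(\theta_0)$. Besides $n\Delta_n^3\to0$, we have dropped the assumptions that $X$ is scalar, that all moments exist, that $f$ has four derivatives, and that the potentials are smooth.

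The covariance matrices agree. In their notation, $g_0=f_1^*$, and $Ug_1$ equals $Uf_2^*+f^2/2$ up to a constant. Here $f_2^*=f(\LL f+f_1^*)$; the minus sign in the arXiv version of their Condition~4.3 must be read as a plus for $f_2^*$ to have mean zero.
\end{rem}

\subsection{$q$-lag predictor spaces}

With $q$ lags, $q+1$ parameters can be identified. Each additional lag brings one more derivative of the autocorrelation function at zero, and this derivative is estimated at a slower rate than the previous one.

\begin{thm}\label{thm:q}
Let $N=1$, $q_1=q\ge2$, $d=q+1$ and $G_n=H_n$, and suppose that $J$ is non-singular.
\begin{itemize}
\item A consistent sequence of $G_n$-estimators exists if and only if
\begin{equation}\label{eq:thr}
n\Delta_n^{2q-2}\to\infty .
\end{equation}
Under \eqref{eq:thr}, the uniqueness statement of Theorem~\ref{thm:one} holds.
\item Every consistent sequence of $G_n$-estimators satisfies
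\[
R_n\bigl[\Psi_n(\hat\theta_n)-\Psi_n(\theta_0)\bigr]\cD\N\bigl(0,\diag(\Sigma_1,\Sigma_2)\bigr),
\]
where
\[
(\Sigma_2)_{kl}=(-1)^{k+l}\binom{k+l-4}{k-2}\frac{\mu_0(|\sigma|^4)}{v^2},\qquad 2\le k,l\le q.
\]
In particular, with $\tau$ denoting the last column of $J^{-1}$,
\[
\sqrt n\,\Delta_n^{q-1}(\hat\theta_n-\theta_0)\cD\N\left(0,\binom{2q-4}{q-2}\frac{\mu_0(|\sigma|^4)}{v^2}\,\tau\tau^\top\right).
\]
\end{itemize}
\end{thm}

\begin{example}
In both models below, $\varrho(t;\theta)=\sum_k\pi_ke^{-\lambda_kt}$ with distinct $\lambda_k>0$ and positive weights that sum to one. Conditions~\ref{cond:X} and~\ref{cond:T} hold, and $K_l=\sum_k\pi_k(-\lambda_k)^l$.

(a) Let $f(X)$ be a constant $m$ plus the sum of $r$ independent centred Ornstein--Uhlenbeck processes with variances $\pi_k$ and mean reversion rates $\lambda_k$. There are $2r$ free parameters, so take $q=2r-1$. The Jacobian of $(\sum_k\pi_k,K_1,\dots,K_q)$ with respect to all $\pi_k$ and $\lambda_k$ is, up to non-zero column factors, a confluent Vandermonde matrix. Hence $J$ is non-singular. For two components, a consistent solution exists exactly when $n\Delta_n^4\to\infty$.

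(b) Every $q$ also occurs among scalar diffusions. Let $O$ be a standard Gaussian Ornstein--Uhlenbeck process with autocorrelation $e^{-t}$, and let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. Take $f(x)=x$ and
\[
X_t=\theta_1+O_t+\sum_{k=1}^q\theta_{k+1}\mathrm{He}_{2k+1}(O_t).
\]
Let $\Theta$ be the non-empty open set on which $\theta_2,\dots,\theta_{q+1}>0$ and this polynomial in $O_t$ has a positive derivative. Then $\lambda_k=2k+1$ for $0\le k\le q$, and the weights are proportional to $1,\theta_2^2,\dots,\theta_{q+1}^2$. The ordinary Vandermonde determinant shows that $J$ is non-singular.
\end{example}

\subsection{Multiple predictor functions and optimal estimation}

Now let $N$, $q_1,\dots,q_N$ and $d\le\bar d$ be arbitrary. Let $d_l$ be the rank of the rows of $J$ of level at most $l$.

\begin{cond}\label{cond:rank}
The matrix $J$ has rank $d$. There is a neighbourhood of $\theta_0$ on which, for all large $n$ and all $l$, the rows of $\partial\Psi_n(\theta)$ of level at most $l$ have rank $d_l$.
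\end{cond}

The condition is automatic in the \emph{maximal rank case}, where $d_l=\min(d,\bar d_l)$ for all $l$. This case comprises all matrices $J$ outside a proper algebraic subset.

Let $s=\min\{l:d_l=d\}$. By extending a basis one level at a time, choose a set $\I$ of $d$ indices such that $J_\I$ is invertible and, for each $l$, exactly $d_l$ of the indices have level at most $l$. The subscript $\I$ selects rows, and for $R_n$ also columns. Let $\Lambda$ be obtained from $JJ_\I^{-1}$ by replacing with zero every entry whose row and column have different levels.

\begin{thm}\label{thm:gen}
Assume Condition~\ref{cond:rank}. Suppose that on a neighbourhood of $\theta_0$ the weights $A_n(\theta)$, which may be random, are continuous and converge uniformly in probability to a non-random continuous limit. Let $A$ be the value of the limit at $\theta_0$, suppose that $AW\Lambda$ is invertible, and put
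\[
\Sigma=(AW\Lambda)^{-1}A\V A^\top\bigl((AW\Lambda)^{-1}\bigr)^\top .
\]
Let $\Sigma^{(s)}$ agree with $\Sigma$ on the diagonal block of level $s$ and be zero elsewhere.
\begin{enumerate}
\item[(a)] If $r_{n,s}\to\infty$, a consistent sequence of $G_n$-estimators exists. The converse holds if $\Sigma^{(s)}\ne0$, and in particular if $\V$ is non-singular.
\item[(b)] Every consistent sequence of $G_n$-estimators satisfies
\begin{align}
R_{n,\I}\bigl[\Psi_{n,\I}(\hat\theta_n)-\Psi_{n,\I}(\theta_0)\bigr]&\cD\N(0,\Sigma),\label{eq:AN1}\\
r_{n,s}(\hat\theta_n-\theta_0)&\cD\N\bigl(0,J_\I^{-1}\Sigma^{(s)}(J_\I^{-1})^\top\bigr).\label{eq:AN2}
\end{align}
\item[(c)] If $A_n$ does not depend on $\theta$, there is a fixed neighbourhood of $\theta_0$ in which $G_n$ has at most one zero, with probability tending to one.
\end{enumerate}
\end{thm}

When $s=1$, the condition in (a) is part of \eqref{eq:HF}. The optimal weights take the form known from \citet{GH}, and the gain from additional lags can be computed.

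\begin{cor}\label{cor:opt}
In Theorem~\ref{thm:gen}, let $\V$ be non-singular. Then $\Sigma\ge\Sigma_*:=(\Lambda^\top W^\top\V^{-1}W\Lambda)^{-1}$, with equality for $A=\Lambda^\top W^\top\V^{-1}$.
\begin{itemize}
\item If $s=1$, then $\Sigma_*$ is unchanged when each $q_j$ is replaced by $\min(q_j,1)$.
\item In the maximal rank case with $N=1$ and $2\le s\le q$, the diagonal entry of $\Sigma_*$ of level $s$ is
\[
\frac{\mu_0(|\sigma|^4)}{v^2}\binom{2s-4}{s-2}\bigg/\binom{q+s-3}{2s-3}.
\]
\end{itemize}
\end{cor}

One might hope for a better rate from weights that do not converge, or for which $AW\Lambda$ is singular. The next theorem excludes this. It needs no rank condition, and the weights may be chosen with knowledge of $\theta_0$.

\begin{thm}\label{thm:lower}
Suppose that $\V$ is non-singular, and let $s_*=\min\{l:\bar d_l\ge d\}$. Let $A_n$ be any non-random $d\times\bar d$ matrices of rank $d$ that do not depend on $\theta$. Then, for every sequence $\epsilon_n\downarrow0$,
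\[
\PP\left(A_nH_n(\theta)=0\text{ for some $\theta$ with }|\theta-\theta_0|\le\frac{\epsilon_n}{\max(1,r_{n,s_*})}\right)\to0 .
\]
In particular, no such weights admit a consistent $G_n$-estimator unless $r_{n,s_*}\to\infty$.
\end{thm}

In the maximal rank case $s=s_*$, so both the threshold and the rate in Theorem~\ref{thm:gen} are the best possible for such weights.

\begin{rem}
Theorem~\ref{thm:lower} concerns predictor spaces with a fixed number of consecutive lags. It is not an information bound for the model. Since $r_{n,s}^2=T_n\Delta_n^{2s-3}$ for $s\ge2$, thinning the sample improves the rate. Theorem~\ref{thm:gen} allows the thinned step to tend to zero arbitrarily slowly, and so gives rates arbitrarily close to $\sqrt{T_n}$.
\end{rem}

\section{Estimating the asymptotic variance}\label{sec:avar}

The matrix $\V$ involves potentials, which JS evaluate by simulation. It can also be estimated from the data by the method of non-overlapping blocks \citep{Ca}. Define $\hat\varphi_i$ in the same way as $\varphi_i(\theta)$, with each prediction of $Y_i$ replaced by the fitted value from the least squares regression of $Y_i$ on $z_{i-1}$, $q\le i\le n$. For a block length $n'$ and $L=\lfloor(n-q+1)/n'\rfloor$, put
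\[
\hat\V_n=\frac1L\sum_{l=1}^L\hat V_{n,l}\hat V_{n,l}^\top,\qquad
\hat V_{n,l}=(n'\Delta_n)^{-1/2}\sum_{i=q+(l-1)n'}^{q+ln'-1}\hat\varphi_i .
\]

\begin{prop}\label{prop:avar}
If $n'\Delta_n\to\infty$ and $n'/n\to0$, then $\hat\V_n\cP\V$.
\end{prop}

By Lemma~\ref{lem:var}, $W$ is consistently estimated from the sample mean, the sample variance and $T_n^{-1}\sum_iD_i^2$, which tends to $-2K_1v$. Any consistent estimator of $\theta_0$ gives consistent estimators of $J$ and $\Lambda$. Hence $\Sigma$ and the optimal weights can be estimated.

If $\V$ is non-singular, then $H_n(\theta_0)^\top\hat\V_n^{-1}H_n(\theta_0)\cD\chi^2_{\bar d}$. Inverting this statistic, as in \citet{SW}, gives confidence regions with correct asymptotic coverage under \eqref{eq:HF} alone, even below the threshold for consistency.

\section*{Appendix A: Proofs}

By It\^o's formula, $D_i=F_i+M_i$, where
\[
F_i=\int_{t_{i-1}}^{t_i}\LL f(X_t)\,dt,\qquad M_i=\int_{t_{i-1}}^{t_i}\sigma(X_t)\,dB_t .
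\]
In particular, $M_i=D_i-F_i$ is a function of the path of $X$ on $[t_{i-1},t_i]$. We abbreviate $\int_{t_{i-1}}^{t_i}$ to $\int_i$ and omit the argument $X_t$ in integrands.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We may centre the variables, which at most doubles their norms. By the Markov property, $\E(\zeta_k\mid\F_{(k-1)h})=u_k(X_{(k-1)h})$ for a function $u_k$ with $\mu_0(u_k)=0$ and $\|u_k\|_p\le\|\zeta_k\|_p$. For $k\ge i+w$ it follows that
\[
|\E\zeta_i\zeta_k|=\bigl|\E\bigl[\zeta_i\,P_{(k-i-w)h}u_k(X_{(i-1+w)h})\bigr]\bigr|\le c_p((k-i-w)h)\,\|\zeta_i\|_2\|\zeta_k\|_p .
\]
For $|k-i|<w$ we use the Cauchy--Schwarz inequality. Since $\sum_{l\ge0}c_p(lh)\le1+h^{-1}\int c_p$, summation gives the bound. For the second claim, apply the bound to $\zeta_i1\{|\zeta_i|\le c\}$. The remaining parts are uniformly small in $L^1$ when $c$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:CLT}]
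\emph{Step 1: reduction to martingale differences.}
Write $\zeta_i\approx\zeta_i'$ if
\[
(n'\Delta)^{-1/2}\Bigl\|\sum_{i=q}^{q+n'-1}(\zeta_i-\zeta_i')\Bigr\|_2\to0 .
\]
All order symbols below are uniform in $i$. Each of the following implies $\zeta_i\approx0$.
\begin{enumerate}
\item[(i)] $\zeta_i$ is a function of the path on $[t_{i-q},t_i]$, $\E\zeta_i=0$, and $\|\zeta_i\|_p=o(\Delta)$.
\item[(ii)] The $\zeta_i$ are orthogonal and $\E\zeta_i^2=o(\Delta)$.
\item[(iii)] $\zeta_i=u(X_{t_i})-u(X_{t_{i-1}})$ for a fixed $u\in L^2(\mu_0)$.
\end{enumerate}
For (i), use Lemma~\ref{lem:var} with $h=\Delta$ and $w=q$. The other two are immediate.

Fix $j$ and write $e_i=e_i(\theta_0)$. If $q_j=0$, then $e_i\approx\int_ig_0\,dt$ by (i) and Lemma~\ref{lem:mom}. Let $q_j\ge1$ and put $\phi=\LL f+g_0$. Lemmas~\ref{lem:mom} and~\ref{lem:coef} give, in $L^{2p}$,
\begin{equation}\label{eq:e}
e_i=D_i+\Delta g_0(X_{t_{i-q}})+o(\Delta)=M_i+\Delta\phi(X_{t_{i-q}})+o(\Delta).
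\end{equation}
The variable $e_i-D_i-\int_ig_0\,dt$ has mean zero by \eqref{eq:unb}. Hence $e_i\approx\int_ig_0\,dt$ by (i) and (iii).

Next, $Y_{i-1}e_i-Y_{i-1}M_i-\int_if\phi\,dt$ is $o(\Delta)$ in $L^p$ by \eqref{eq:e} and H\"older's inequality. Its mean is zero by \eqref{eq:unb} and because $\mu_0(f\phi)=\mu_0(f\LL f)-K_1v=0$. Moreover, $Y_{i-1}M_i\approx\int_if\sigma\,dB$ by (ii). It\^o's formula for $f^2$ and (iii) now give
\[
Y_{i-1}e_i\approx\int_if\sigma\,dB+\int_if\phi\,dt=\tfrac12(Y_i^2-Y_{i-1}^2)+\int_ig_1\,dt\approx\int_ig_1\,dt .
\]

For $2\le k\le q_j$, \eqref{eq:e} gives, in $L^p$,
\[
\Delta^{-1/2}D_{i-k+1}e_i=\Delta^{-1/2}M_{i-k+1}M_i+\Delta^{-1/2}F_{i-k+1}M_i+\Delta^{1/2}\phi(X_{t_{i-q}})M_{i-k+1}+o(\Delta).
\]
The left side and the three explicit terms on the right have mean zero, so (i) applies to the remainder. The second and third terms each form an orthogonal sequence with second moments $O(\Delta^2)$, so (ii) applies to them.

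For $g\in L^p(\mu_0)$ with mean zero, put
\[
Z^g_t=Ug(X_t)-Ug(X_0)+\int_0^tg(X_u)\,du .
\]
Since $P_tUg-Ug=-\int_0^tP_ug\,du$, this is a square integrable martingale. It has stationary increments and is continuous in $L^2$. Hence $\E Z^g_tZ^h_t$ is linear in $t$, with slope
\[
\lim_{t\to\infty}\frac1t\,\E\Bigl[\int_0^tg\,du\int_0^th\,du\Bigr]=\CC(g,h).
\]
Using (iii) once more, we obtain $\varphi_i(\theta_0)\approx\chi_i$, where
\[
\chi_{i,jk}=Z^{g_{jk}}_{t_i}-Z^{g_{jk}}_{t_{i-1}}\quad(k\le1),\qquad
\chi_{i,jk}=\Delta^{-1/2}M_{i-k+1,j}M_{i,j}\quad(k\ge2).
\]
For each $n$, $(\chi_i)_{i\ge q}$ is a stationary martingale difference sequence with respect to $(\F_{t_i})$.

\emph{Step 2: blocks of unit length.}
Let $\nu=\lceil1/\Delta\rceil$ and $\xi_l=\sum_{i=q+(l-1)\nu}^{q+l\nu-1}\chi_i$. We claim that
\begin{equation}\label{eq:block}
|\xi_1|^2\text{ is uniformly integrable in $n$},\qquad \E\,\xi_1\xi_1^\top\to\V .
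\end{equation}
For $k\le1$ we have $\xi_{1,jk}\to Z_1^{g_{jk}}$ in $L^2$, which proves the claim for these coordinates.

For $k\ge2$, let $\xi^c_{1,jk}$ be defined with $\sigma_j1\{|\sigma_j|\le c\}$ in place of $\sigma_j$. Orthogonality, H\"older's inequality and \eqref{eq:BDG} give
\[
\|\xi_{1,jk}-\xi^c_{1,jk}\|_2\le C\|\sigma_j\|_4\,\|\sigma_j1\{|\sigma_j|>c\}\|_4 .
\]
The inequalities of Burkholder and Minkowski, with \eqref{eq:BDG} for $r=8$, give $\|\xi^c_{1,jk}\|_4\le Cc^2$. These two bounds imply uniform integrability of $\xi_{1,jk}^2$.

For $k,k'\ge2$,
\[
\E\,\xi_{1,jk}\xi_{1,j'k'}=\nu\Delta^{-1}\,\E\bigl[M_{q-k+1,j}M_{q-k'+1,j'}M_{q,j}M_{q,j'}\bigr].
\]
By Lemma~\ref{lem:mom}, $M_{i,j}=\sigma_j(X_0)(B_{t_i}-B_{t_{i-1}})+o(\sqrt\Delta)$ in $L^4$ for $i\le q$. The Brownian increments are independent of each other and of $X_0$, and $\nu\Delta\to1$. Hence the limit is $\V_{jk,j'k'}$.

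It remains to show that $\E\,\xi_{1,jk}Z_1^g\to0$ for $k\ge2$. For large $n$ we have $\xi_{1,jk}=\int_0^2\alpha_n(t)\sigma_j(X_t)\,dB_t$, where $\alpha_n=\Delta^{-1/2}M_{i-k+1,j}$ on $(t_{i-1},t_i]$ for $q\le i<q+\nu$, and $\alpha_n=0$ elsewhere. By the It\^o isometry and the Riesz representation theorem, there is a progressively measurable process $\gamma\in L^2(dt\otimes\PP)$ such that
\[
\E\Bigl[Z_1^g\int_0^2u_t\,dB_t\Bigr]=\E\int_0^2u_t\gamma_t\,dt
\]
for all square integrable, progressively measurable $u$. Put $\lambda_t=\sigma_j(X_t)\gamma_t$ on $[0,2]$, and $\lambda_t=0$ elsewhere. This process does not depend on $n$ and lies in $L^{4/3}(dt\otimes\PP)$. For $t\in(t_{i-1},t_i]$, the variable $\lambda_{t-q\Delta}$ is $\F_{t_{i-k}}$-measurable, so $\E[\alpha_n(t)\lambda_{t-q\Delta}]=0$ for almost all $t$. Therefore
\[
|\E\,\xi_{1,jk}Z_1^g|\le\|\alpha_n\|_{L^4(dt\otimes\PP)}\,\|\lambda-\lambda_{\cdot-q\Delta}\|_{L^{4/3}(dt\otimes\PP)} .
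\]
The first factor is bounded, and the second tends to zero by continuity of translation. This proves \eqref{eq:block}.

\emph{Step 3: conclusion.}
Let $L=\lfloor n'/\nu\rfloor$, so that $L\sim n'\Delta$. The incomplete last block has second moment at most $\E|\xi_1|^2$. Thus $V_n-L^{-1/2}\sum_{l\le L}\xi_l\to0$ in $L^2$, and $\E V_nV_n^\top\to\V$ follows from \eqref{eq:block}.

Lemma~\ref{lem:var}, with $h=\nu\Delta$ and $w=2$, gives $L^{-1}\sum_l\xi_l\xi_l^\top\cP\V$. Uniform integrability gives $L^{-1}\E\max_l|\xi_l|^2\to0$. By Theorem~2.3 of \citet{Mc}, the row sums of a martingale difference array converge in law to $\N(0,c)$ if the largest absolute term tends to zero in $L^2$ and the sum of squares tends in probability to a constant $c>0$. We apply this to linear combinations of the coordinates. Combinations with limiting variance zero tend to zero in $L^2$. The Cram\'er--Wold device completes the proof.
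\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $\hat Q_n$ be the block diagonal matrix with blocks $n^{-1}\sum_{i=q}^nz_{i-1}z_{i-1}^\top$. Since $\|z_{i-1}\|_{2p}\le C$, Lemma~\ref{lem:var} and the covariances \eqref{eq:cov} give
\begin{equation}\label{eq:Q}
\hat Q_n-\E\hat Q_n=O_{\PP}(T_n^{-1/2}),\qquad \E\hat Q_n\to Q .
\end{equation}
The $j$th block of $Q$ is $1$ if $q_j=0$, and otherwise
\[
\diag\left(\begin{pmatrix}1&m\\m&m^2+v\end{pmatrix},\,-2K_1v\,\Id\right).
\]
In particular, $Q$ is invertible.

By Condition~\ref{cond:T}, for large $n$ the sets $\Psi_n(\mathcal M)$ lie in a fixed compact convex set on which the coordinates $(j,1)$ are negative. On this set define $\Xi_n$ blockwise: $\Xi_n(\psi)=\sqrt{T_n}\,E_n\beta_n(\psi)$ in the notation of Lemma~\ref{lem:coef} if $q_j\ge1$, and $\Xi_n(\psi)=\sqrt{T_n}\,\psi$ if $q_j=0$. Then
\begin{equation}\label{eq:exact}
H_n(\theta)-H_n(\theta')=-\hat Q_n\bigl[\Xi_n(\Psi_n(\theta))-\Xi_n(\Psi_n(\theta'))\bigr],
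\end{equation}
so the asserted identity holds with
\[
W_n(\theta,\theta')=\hat Q_n\int_0^1\partial\Xi_n\bigl(t\Psi_n(\theta)+(1-t)\Psi_n(\theta')\bigr)R_n^{-1}\,dt .
\]
By \eqref{eq:dbeta}, the integral converges uniformly. Each block of the limit is either $1$ or an average of the matrices in \eqref{eq:dbeta} along a segment on which $\psi_1<0$. Such an average consists of two triangular matrices with non-zero diagonal entries, so it is invertible. At $\theta=\theta'=\theta_0$, multiplication by $Q$ gives \eqref{eq:W}.
\end{proof}

Theorems~\ref{thm:one} and~\ref{thm:q} will be deduced from Theorem~\ref{thm:gen}, which we prove first.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We use $\eta=\Psi_{n,\I}(\theta)-\Psi_{n,\I}(\theta_0)$ as a new parameter. On a small fixed ball around $\theta_0$, the matrix $J_\I^{-1}\partial\Psi_{n,\I}$ is within $1/2$ of the identity in operator norm for all large $n$. By the contraction principle, the map $\theta\mapsto\eta$ therefore has a $C^1$ inverse $\vartheta_n$ on a ball $\{|\eta|\le\epsilon_0\}$ that does not depend on $n$. Both maps are Lipschitz, uniformly in $n$. For each $\epsilon\le\epsilon_0$, the set $\vartheta_n(\{|\eta|\le\epsilon\})$ thus contains a fixed neighbourhood of $\theta_0$.

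Let $\Phi_n=\Psi_n\circ\vartheta_n$, so that $\partial\Phi_n=\partial\Psi_n(\partial\Psi_{n,\I})^{-1}$. By Condition~\ref{cond:rank}, the rows of $\partial\Psi_n$ of level at most $l$ are spanned by the $d_l$ of them that belong to $\I$. Hence an entry of $\partial\Phi_n$ is exactly zero if its column has a higher level than its row. In
\[
\Lambda_n(\eta,\eta')=R_n\int_0^1\partial\Phi_n(t\eta+(1-t)\eta')\,dt\;R_{n,\I}^{-1},
\]
the entries whose column has a lower level than their row are multiplied by a ratio of rates that tends to zero. The entries with equal levels are not rescaled. Thus $\Lambda_n(\eta,\eta')\to\Lambda$ as $n\to\infty$ and $\eta,\eta'\to0$.

For $\theta=\vartheta_n(\eta)$ and $\theta'=\vartheta_n(\eta')$, put $C_n(\eta,\eta')=A_n(\theta)W_n(\theta,\theta')\Lambda_n(\eta,\eta')$. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:key}
G_n(\theta)=A_n(\theta)H_n(\theta')-C_n(\eta,\eta')R_{n,\I}(\eta-\eta').
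\end{equation}
It also shows that for every $\delta>0$ there is an $\epsilon>0$ such that
\begin{equation}\label{eq:Cn}
\PP\Bigl(\sup_{|\eta|,|\eta'|\le\epsilon}|C_n(\eta,\eta')-AW\Lambda|\le\delta\Bigr)\to1 .
\end{equation}
Fix $\epsilon$ so small that, with probability tending to one, $C_n$ has a uniformly bounded inverse on this set.

If $A_n$ does not depend on $\theta$, then $A_nH_n(\theta')=G_n(\theta')$, and \eqref{eq:key} shows that $G_n$ is injective on $\vartheta_n(\{|\eta|\le\epsilon\})$. This proves (c).

Let $\hat\theta_n$ be a consistent $G_n$-estimator and $\hat\eta_n$ the corresponding value of $\eta$. By \eqref{eq:key} with $\eta'=0$, \eqref{eq:Cn} and Proposition~\ref{prop:CLT},
\[
R_{n,\I}\hat\eta_n=(AW\Lambda)^{-1}AH_n(\theta_0)+o_{\PP}(1),
\]
which gives \eqref{eq:AN1}. Furthermore, $\hat\theta_n-\theta_0=(J_\I^{-1}+o_{\PP}(1))\hat\eta_n$, and $r_{n,s}R_{n,\I}^{-1}$ converges to the projection on the coordinates of level $s$. This gives \eqref{eq:AN2}. No assumption on $r_{n,s}$ has been used so far.

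Suppose that $r_{n,s}\to\infty$. By \eqref{eq:key}, the zeros of $G_n\circ\vartheta_n$ in the ball $\{|\eta|\le\epsilon\}$ are the fixed points of the continuous map
\[
\eta\mapsto R_{n,\I}^{-1}\,C_n(\eta,0)^{-1}A_n(\vartheta_n(\eta))H_n(\theta_0).
\]
Its supremum norm is $O_{\PP}(1/r_{n,s})$. With probability tending to one it maps the ball into itself, and then it has a fixed point by Brouwer's theorem. The fixed points form a compact set. Its lexicographically smallest element is measurable and is $O_{\PP}(1/r_{n,s})$, and the image of this element under $\vartheta_n$ is a consistent $G_n$-estimator.

Conversely, suppose that a consistent $G_n$-estimator exists and that $r_{n,s}$ is bounded along a subsequence. Along that subsequence the left side of \eqref{eq:AN2} tends to zero in probability, so $\Sigma^{(s)}=0$. If $\V$ is non-singular, then $\Sigma$ is positive definite and $\Sigma^{(s)}\ne0$. This proves (a).
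\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:q}]
We are in the maximal rank case with $d=\bar d$, $s=q$ and $A=\Lambda=\Id$. Thus $\Sigma=W^{-1}\V(W^{-1})^\top$. The inverse of the $2\times2$ block in \eqref{eq:W} maps $(g_0,g_1)^\top$ to
\[
\bigl(-g_0/K_1,\ (g_1-mg_0)/v\bigr)^\top=(h_0,h_1)^\top,
\]
which gives $\Sigma_1$. The other block of $\Sigma$ is $v^{-2}\mu_0(|\sigma|^4)\,\Pi^{-1}(\Pi^{-1})^\top$. Since $(\Pi^{-1})_{kl}=(-1)^{k-l}\binom{k-2}{l-2}$, Vandermonde's identity shows that this block equals $\Sigma_2$. Its last diagonal entry is positive because $K_1<0$. Theorem~\ref{thm:gen} now gives everything except uniqueness in a compact set $\mathcal M$, which we may take to contain $\theta_0$.

By Lemma~\ref{lem:lin}, with probability tending to one every zero $\theta\in\mathcal M$ of $H_n$ satisfies
\[
\Psi_n(\theta)-\Psi_n(\theta_0)=R_n^{-1}W_n(\theta,\theta_0)^{-1}H_n(\theta_0).
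\]
The right side is $O_{\PP}(1/r_{n,q})=o_{\PP}(1)$, uniformly on $\mathcal M$. Outside any neighbourhood of $\theta_0$, the left side is bounded away from zero on $\mathcal M$ for large $n$, by identifiability and uniform convergence. Hence, with probability tending to one, all zeros in $\mathcal M$ lie in the neighbourhood of Theorem~\ref{thm:gen}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Since $\Lambda_\I=\Id$, the matrix $W\Lambda$ has rank $d$, and the first assertion is the Gauss--Markov theorem. If $s=1$, the rows of $\Lambda$ of level at least two vanish. Neither $W$ nor $\V$ has entries linking level one to higher levels, so $\Sigma_*$ involves only the blocks of level one.

In the last case, $\I=\{0,\dots,s\}$ and $\Lambda$ consists of the first $s+1$ columns of the identity. The required entry is $v^{-2}\mu_0(|\sigma|^4)$ times the last diagonal entry of the inverse Gram matrix of the first $s-1$ columns of $\Pi$. Put $r=s-2$ and $M=q-1$. That diagonal entry is the reciprocal of the squared distance in $\ell^2\{0,\dots,M-1\}$ from $x\mapsto\binom xr$ to the polynomials of degree less than $r$.

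The discrete Chebyshev polynomial of degree $r$ is orthogonal to these polynomials. It has leading coefficient $\binom{2r}r$ and squared norm
\[
\frac{M(M^2-1^2)\cdots(M^2-r^2)}{2r+1}=(2r)!\binom{M+r}{2r+1};
\]
see \citet[Section~2.8]{Sz}. As $\binom xr$ has leading coefficient $1/r!$, the squared distance is $\binom{M+r}{2r+1}/\binom{2r}r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that a zero close to $\theta_0$ forces an asymptotically Gaussian vector to lie close to an algebraic hypersurface of bounded degree. Let $\Theta_n$ be the ball and $\Omega_n$ the event in the statement. Multiplying $A_n$ from the left by an invertible matrix, we may assume that $A_nA_n^\top=\Id$. It suffices to show that every subsequence has a further subsequence along which $\PP(\Omega_n)\to0$. We may therefore assume that $A_n\to A$, where $AA^\top=\Id$.

Let $\tilde\Psi_n(\theta)$ agree with $\Psi_n(\theta)$ at the levels below $s_*$, and with $\Psi_n(\theta_0)$ at all other levels. Uniformly on $\Theta_n$,
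\[
|R_n[\Psi_n(\theta)-\tilde\Psi_n(\theta)]|\le Cr_{n,s_*}|\theta-\theta_0|\to0,\qquad
|R_n[\Psi_n(\theta)-\Psi_n(\theta_0)]|=o(\sqrt{T_n}).
\]
By \eqref{eq:dbeta}, $|\Xi_n(\psi)-\Xi_n(\psi')|\le C|R_n(\psi-\psi')|$ for $\psi,\psi'$ in a small ball around $\Psi(\theta_0)$. In \eqref{eq:exact} with $\theta'=\theta_0$, we may thus replace $\hat Q_n$ by $\E\hat Q_n$, using \eqref{eq:Q}, and then $\Psi_n(\theta)$ by $\tilde\Psi_n(\theta)$. This gives, uniformly on $\Theta_n$,
\begin{equation}\label{eq:alg}
A_nH_n(\theta)=A_nH_n(\theta_0)-\Gamma_n(x)+o_{\PP}(1),
\end{equation}
where
\[
\Gamma_n(x)=A_n(\E\hat Q_n)\bigl[\Xi_n(\tilde\Psi_n(\theta))-\Xi_n(\Psi_n(\theta_0))\bigr]
\]
and $x\in\R^{d'}$ consists of the coordinates of $\Psi_n(\theta)$ of level below $s_*$. By the definition of $s_*$, we have $0\le d'<d$.

The map $\Gamma_n$ is non-random. By Lemma~\ref{lem:coef}, its coordinates are ratios of polynomials in $x$ with a common denominator $\omega_n$, all of degree at most some $\delta$ that does not depend on $n$. Choose an integer $\kappa$ such that $\binom{\kappa+d}{d}>\binom{\kappa\delta+d'}{d'}$, which is possible because $d'<d$. The linear map $u\mapsto\omega_n^\kappa\cdot(u\circ\Gamma_n)$ takes polynomials of degree at most $\kappa$ on $\R^d$ to polynomials of degree at most $\kappa\delta$ on $\R^{d'}$. By comparison of dimensions it has a non-trivial kernel. Hence there is a polynomial $u_n$ of degree at most $\kappa$, with coefficient vector of norm one, that vanishes on the range of $\Gamma_n$. Along a further subsequence, $u_n\to u\ne0$.

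By Proposition~\ref{prop:CLT}, $A_nH_n(\theta_0)\cD\xi\sim\N(0,A\V A^\top)$, and this law has a density. On $\Omega_n$, \eqref{eq:alg} places $A_nH_n(\theta_0)$ within $o_{\PP}(1)$ of a zero of $u_n$. The $u_n$ are uniformly Lipschitz on bounded sets, so $1_{\Omega_n}u_n(A_nH_n(\theta_0))\cP0$. Consequently, for every $c>0$,
\[
\limsup_n\PP(\Omega_n)\le\limsup_n\PP\bigl(|u_n(A_nH_n(\theta_0))|\le c\bigr)\le\mathbb P(|u(\xi)|\le c).
\]
The right side tends to zero as $c\downarrow0$, since the zero set of $u$ is a Lebesgue null set.

Finally, a consistent $G_n$-estimator satisfies $\PP(|\hat\theta_n-\theta_0|\le\epsilon_n')\to1$ for some $\epsilon_n'\downarrow0$. If $r_{n,s_*}$ were bounded along a subsequence, the choice $\epsilon_n=C\epsilon_n'$ with $C$ large would give $\PP(\Omega_n)\to1$ along it, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avar}]
Define $V_{n,l}$ as $\hat V_{n,l}$, with $\varphi_i(\theta_0)$ in place of $\hat\varphi_i$. For each $n$ these vectors are identically distributed. By Proposition~\ref{prop:CLT}, $|V_{n,1}|^2$ converges in law and its mean converges to the mean of the limit, so it is uniformly integrable. Lemma~\ref{lem:var}, with $h=n'\Delta$ and $w=2$, gives $L^{-1}\sum_lV_{n,l}V_{n,l}^\top\cP\V$.

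When $\hat Q_n$ is invertible, the formula for least squares residuals gives
\[
\hat V_{n,l}=V_{n,l}-(n'/n)^{1/2}\,Q_{n,l}\,\hat Q_n^{-1}H_n(\theta_0),
\]
where $Q_{n,l}$ is the analogue of $\hat Q_n$ obtained by averaging over the $l$th block. Since $\E|Q_{n,l}|^2\le C$ and $\hat Q_n^{-1}H_n(\theta_0)=O_{\PP}(1)$, we get $L^{-1}\sum_l|\hat V_{n,l}-V_{n,l}|^2=O_{\PP}(n'/n)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section*{Appendix B: Moment expansions}

The two lemmas below use only Conditions~\ref{cond:X} and~\ref{cond:T}.

\begin{lemB}\label{lem:mom}
Let $2\le r<\infty$. If $g\in L^r(\mu_0)$, then $\|g(X_t)-g(X_0)\|_r\to0$ as $t\to0$. For progressively measurable $u$,
\begin{equation}\label{eq:BDG}
\Bigl\|\int_iu_t\,dB_t\Bigr\|_r\le C\sqrt\Delta\sup_{t_{i-1}\le t\le t_i}\|u_t\|_r .
\end{equation}
Moreover, $\|F_i\|_{2p}=O(\Delta)$ and $\|M_i\|_{2p}=O(\sqrt\Delta)$, and if $q_j\ge1$, then $K_1v=\mu_0(f\LL f)=-\frac12\mu_0(|\sigma|^2)$.
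\end{lemB}

\begin{proof}
The first claim holds for bounded continuous $g$ because the paths are continuous. It extends to $L^r(\mu_0)$ by density and stationarity. The bound \eqref{eq:BDG} and the bounds on $F_i$ and $M_i$ follow from the inequalities of Burkholder--Davis--Gundy and Minkowski. Finally,
\[
v\,\Psi_n(\theta_0)_1=\Delta^{-1}\E Y_0D_1=\Delta^{-1}\E Y_0F_1\to\mu_0(f\LL f),
\]
and taking expectations in It\^o's formula for $f^2$ gives $\mu_0(2f\LL f+|\sigma|^2)=0$.
\end{proof}

In the next lemma we fix $j$ with $q_j\ge1$, and $\Psi_n$ and $R_n$ stand for their $j$th blocks. Let $E_n=\diag(1,1,\sqrt\Delta,\dots,\sqrt\Delta)$, of order $q_j+1$.

\begin{lemB}\label{lem:coef}
Let $\mathcal K$ be a compact set of vectors $\psi=(\psi_0,\dots,\psi_{q_j})$ with $\psi_1<0$. For large $n$ there is a rational map $\beta_n$, without poles in $\mathcal K$ and of degree bounded in $n$, such that
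\[
e_i(\theta)=D_i-\Delta\,z_{i-1}^\top E_n\,\beta_n(\Psi_n(\theta))\qquad\text{whenever }\Psi_n(\theta)\in\mathcal K .
\]
Uniformly on $\mathcal K$, the maps $\beta_n$ are bounded, their first two coordinates converge to $-\psi_0\psi_1$ and $\psi_1$, and
\begin{equation}\label{eq:dbeta}
\sqrt{T_n}\,E_n\,\partial\beta_n(\psi)\,R_n^{-1}\to\diag\left(\begin{pmatrix}-\psi_1&-\psi_0\\0&1\end{pmatrix},\ \frac1{2\psi_1}\Pi\right).
\end{equation}
\end{lemB}

\begin{proof}
Put $y_0=\psi_0$ and $y_1=\psi_1$, and for $2\le k\le q_j$ put
\[
y_k=\sum_{l=2}^k\binom{k-2}{l-2}\Delta^{l-2}\psi_l,\qquad w_k=y_1+\Delta\sum_{l=2}^{k-1}y_l .
\]
In matrix form,
\begin{equation}\label{eq:y}
\sqrt{T_n}\,E_n\,y=\diag(1,1,\Pi)\,R_n\,\psi .
\end{equation}
If $\psi=\Psi_n(\theta)$, Newton's forward difference formula gives
\[
\Delta^2y_k=\varrho(k\Delta)-2\varrho((k-1)\Delta)+\varrho((k-2)\Delta),\qquad
\Delta w_k=\varrho((k-1)\Delta)-\varrho((k-2)\Delta).
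\]
Hence, under $\mathbb P_\theta$ and for $2\le k\le q_j$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\operatorname{Cov}(D_i,Y_{i-1})&=v(\theta)\Delta y_1,&\qquad \operatorname{Cov}(D_{i-k+1},Y_{i-1})&=-v(\theta)\Delta w_k,\\
\operatorname{Var}(D_i)&=-2v(\theta)\Delta y_1,& \operatorname{Cov}(D_i,D_{i-k+1})&=-v(\theta)\Delta^2y_k .
\end{aligned}
\end{equation}
Write the prediction error as $D_i-\Delta(\beta_0+\beta_1Y_{i-1}+\sum_{k\ge2}\beta_kD_{i-k+1})$. By \eqref{eq:cov}, the normal equations are
\begin{align*}
0&=\beta_0+y_0\beta_1,\\
y_1&=\beta_1-\Delta\sum_{k\ge2}w_k\beta_k,\\
y_k&=w_k\beta_1+2y_1\beta_k+\Delta\sum_{l\ge2,\ l\ne k}y_{|k-l|+1}\beta_l,\qquad 2\le k\le q_j .
\end{align*}
The coefficients of this linear system are polynomials in $(\Delta,y)$, and its determinant at $\Delta=0$ is $(2y_1)^{q_j-1}$. By Cramer's rule, the solution $\mathcal B(\Delta,y)$ is a fixed rational function, which is smooth on a neighbourhood of $\{0\}\times\{y_1<0\}$. At $\Delta=0$,
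\[
\mathcal B_0=-y_0y_1,\qquad \mathcal B_1=y_1,\qquad \mathcal B_k=\frac{y_k-y_1^2}{2y_1}\quad(k\ge2).
\]
Set $\beta_n(\psi)=\mathcal B(\Delta_n,y)$. The vector $y$ is linear in $\psi$, and it stays in a compact subset of $\{y_1<0\}$ for $\psi\in\mathcal K$ and $\Delta\le1$. This proves all claims except \eqref{eq:dbeta}.

By \eqref{eq:y}, the left side of \eqref{eq:dbeta} equals $E_n\,\partial_y\mathcal B(\Delta,y)\,E_n^{-1}\diag(1,1,\Pi)$. Partition the coordinates into $\{0,1\}$ and $\{2,\dots,q_j\}$. The lower left block of $\partial_y\mathcal B$ is bounded and is multiplied by $\Delta^{1/2}$. The upper right block vanishes at $\Delta=0$, so it is $O(\Delta)$, and it is multiplied by $\Delta^{-1/2}$. Both contributions tend to zero uniformly. The diagonal blocks converge uniformly to their values at $\Delta=0$, which gives \eqref{eq:dbeta}.
\end{proof}

\end{document}
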